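# On Differentially Private Subset Retrieval and Group Testing over General Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonen, Langberg and Sprintson showed that if any $d$ of $n$ individuals may be infected, the infected set cannot be released accurately with small privacy parameters. They left open the case in which the possible infected sets form a hypergraph. We solve this problem up to constant factors in two settings.

When the database knows the hypergraph, and its VC dimension is at most $v$, we give for every $\delta>0$ an $(\varepsilon,\delta)$-private algorithm that retrieves every edge with error $O(v\,r(\varepsilon,\delta))$, where $r(\varepsilon,\delta)=\frac1\varepsilon\ln\big(1+\frac{e^\varepsilon-1}{\delta}\big)$. This bound does not depend on $n$, $d$ or the number of edges. For $2\le v\le d\le n/2$ and $\delta+e^\varepsilon v/n\le1/8$, the optimal worst-case error is $\Theta(\min\{d,\,v\,r(\varepsilon,\delta+v/n)\})$.

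When the database knows the hypergraph only up to relabeling, and $\delta\le1/(300d)$, we determine the optimal error of *each* $d$-uniform hypergraph, up to constant factors in the error and in $\varepsilon$. One scheme attains it for all of them: $32d\lceil\varepsilon\rceil$ random pooled tests with independent noise.

## I. Introduction

An organization that screens its members wants to locate an outbreak without disclosing any one person's result. Gonen, Langberg and Sprintson [1] formalized this task using differential privacy. They proved that when $n\gg d$, and both $\varepsilon$ and the failure probability are small, retrieving the infected set with error $\beta$ requires $\delta$ to be roughly $1-\beta/d$. In their model, accurate retrieval therefore leaves almost no privacy.

That conclusion depends on every $d$-subset being possible, whereas infections tend to follow classrooms, households and neighborhoods. The first open direction listed in [1] is to restrict the infected set to the edges of a hypergraph $E$. We study two versions of this question.

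**Subset retrieval on a known hypergraph.** A database holds the infected set $x$ and sends an agent a private approximation of it. Both parties know $E$.

**Oblivious retrieval and group testing.** The contact information that determines $E$ may be available only to the agent, for example after later tracing. The release must then be prepared without knowing where individuals sit in $E$. In group testing, the party preparing the release does not even know $x$. It can only mix specimens and add noise.

**Contribution.** For a known hypergraph of VC dimension $v$, the optimal worst-case error is linear in $v$ and stays bounded as the population grows (Theorem 1). For $0<\varepsilon\le1$ and $0<\delta\le1/2$ it is $O(v\log(1/\delta)/\varepsilon)$. For example, unions of at most $v$ disjoint classrooms have VC dimension at most $v$, and planar discs have VC dimension at most 3. The algorithm remains private when $x\notin E$, and its error then grows by a constant times the distance from $x$ to $E$.

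For oblivious retrieval with $\delta\le1/(300d)$, a local packing number governs the optimal error of each hypergraph (Theorem 2). Random pools with independent noise match every oblivious algorithm, even one that sees $x$. For $\varepsilon\ge1$ they also match every algorithm that is $(\varepsilon,0)$-private on all $d$-sets, even one that knows $E$. Both comparisons allow constant factors in the error and in $\varepsilon$.

Group testing also attains the error of Theorem 1 on edges (Theorem 3). It uses $O((1+\delta d)\log n)$ tests when $\varepsilon=0$, and $O(|E|^2e^\varepsilon/\delta)$ tests in general. We do not optimize constants or address running time.

**Related work.** Non-private group testing on hypergraphs was studied in [2]. For private retrieval, the exponential mechanism [4] on a Haussler net [5] has error $O(\frac v\varepsilon\log(2+\frac{\varepsilon n}{v}))$. Theorem 1 removes the dependence on $n$, and shows that this baseline is optimal, in the range of the theorem, when $\delta\le v/n$.

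Label-private learners [6], [7] control relative error, so their additive error bounds grow with $n$. For $\varepsilon=0$, expected error $O(v/\delta)$ on edges follows by applying the one-inclusion predictor [8] to a subsample. Afzali et al. [9] obtain domain-independent bounds for private distribution learning. Their agnostic bound multiplies two non-private sample complexities, and so is quadratic in the dimension.

Our algorithm uses several known ideas. Fitting a regularized model over a convex hull and adding Gaussian noise on a sample of points is due to Block et al. [10]. We also use averaging over subsamples [11], thresholded noise [12] and repeated recentering [13]. The quantity $r$ arises in private partition selection [14]. Our main step combines these ideas into one round whose error scales with the current residual rather than with $n$.

Theorem 2 uses the local entropy method of Le Cam and Birgé [15] and the packing argument of [16]. Its converse uses a variant of the information bounds for independent records in [17]. The last construction in Theorem 3 is in the spirit of [18].

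## II. Model and Statement of Results

Let $|V|=n$. We identify subsets of $V$ with their indicator vectors. Following [1], we use the metric
$$\operatorname{dist}(x,x')=\max\{|x\setminus x'|,\ |x'\setminus x|\},$$
and call sets at distance 1 *neighbors*. Random variables $X,X'$ are *$(\varepsilon,\delta)$-close* if $\Pr[X\in O]\le e^\varepsilon\Pr[X'\in O]+\delta$ for every $O$, and likewise with $X$ and $X'$ exchanged.

**Definition 1.** Let $E$ be a nonempty family of $d$-subsets of $V$. An *$(\varepsilon_1,\varepsilon,\delta,\beta)$ solution for $E$* is a randomized map $\mathcal A:E\to2^V$ satisfying:

- (i) (accuracy) $\Pr[\operatorname{dist}(\mathcal A(x),x)\le\beta]\ge1-\varepsilon_1$ for all $x\in E$.
- (ii) (privacy) $\mathcal A(x)$ and $\mathcal A(x')$ are $(\varepsilon,\delta)$-close for all neighbors $x,x'\in E$.

The model of [1] is the case in which $E$ contains all $d$-subsets.

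A set $T$ is *shattered* by $E$ if $\{f\cap T:f\in E\}=2^T$. The VC dimension of $E$ is the largest size of a shattered set. Write $\mathrm{opt}_E(x)=\min_{f\in E}|f\triangle x|$, and put
$$G_\varepsilon(t)=\frac{e^{\varepsilon t}-1}{e^\varepsilon-1},\qquad r(\varepsilon,\delta)=\frac1\varepsilon\ln\Big(1+\frac{e^\varepsilon-1}{\delta}\Big),$$
with $G_0(t)=t$ and $r(0,\delta)=1/\delta$. Thus $G_\varepsilon(r)=1/\delta$, and $r\ge1$ for $\delta\le1$.

**Theorem 1.**

*(a) Let $E\subseteq2^V$ be nonempty with VC dimension at most $v$, where $v\ge1$. Let $\varepsilon\ge0$ and $0<\delta\le1$. There is an algorithm $\mathcal A:2^V\to E$ whose outputs on any two neighboring subsets of $V$ are $(\varepsilon,\delta)$-close, and such that for every $x\subseteq V$, with probability 1,*
$$|\mathcal A(x)\triangle x|\le150\,\mathrm{opt}_E(x)+O\big(v\,r(\varepsilon,\delta)\big).$$

*(b) Let $2\le v\le d\le n/2$, and let $\varepsilon,\delta\ge0$ satisfy $\delta+e^\varepsilon v/n\le1/8$. The least $\beta$ for which every $d$-uniform hypergraph on $V$ of VC dimension at most $v$ has a $(1/4,\varepsilon,\delta,\beta)$ solution is*
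$$\Theta\big(\min\{d,\ v\,r(\varepsilon,\delta+v/n)\}\big).$$

All implied constants in this paper are absolute.

**Definition 2.** An *oblivious $(\varepsilon,\delta,\beta)$ solution for $E$* is a randomized map $\mathcal M$, from all $d$-subsets of $V$ to a finite set, satisfying:

- (i) (accuracy) For every permutation $\pi$ of $V$ there is a decoder $\mathcal D_\pi$ with $\Pr[\operatorname{dist}(\mathcal D_\pi(\mathcal M(x)),x)\le\beta]\ge3/4$ for all $x\in\pi E$.
- (ii) (privacy) $\mathcal M(x)$ and $\mathcal M(x')$ are $(\varepsilon,\delta)$-close for all neighboring $d$-sets.

Let $N(t)$ be the largest size of a subfamily of $E$ whose pairwise distances lie in $(t,4t]$. Define
$$\rho_E(\kappa)=\sup\{t>0:\ \ln N(t)>\kappa t\},\qquad\sup\emptyset=0 .$$

**Theorem 2.** *Let $E$ be any nonempty $d$-uniform hypergraph. Let $\varepsilon>0$, $\kappa=\min\{\varepsilon,\varepsilon^2\}$ and $C=10^6$.*

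*(a) There is an oblivious $(\varepsilon,0,\beta)$ solution with $\beta\le16\rho_E(\kappa/C)$. Its map $\mathcal M$ depends only on $V$, $d$ and $\varepsilon$, and consists of $32d\lceil\varepsilon\rceil$ noisy pooled tests.*

*(b) If $\delta\le1/(300d)$, every oblivious $(\varepsilon,\delta,\beta)$ solution has $\beta\ge\frac12\rho_E(C\kappa)$. If $\delta=0$ and $\varepsilon\ge1$, this holds even when accuracy is required only for the identity permutation.*

Knowing $E$ can help by an unbounded factor. Suppose $E$ consists of $n/d$ disjoint edges and $0<\delta\le1/(300d)$. Theorem 1 gives error $O(r(\varepsilon,\delta))$. Since $N(d/2)=n/d$, every oblivious solution has error at least $d/4$ once $n$ is large.

Sections III and IV prove the two theorems. Section V treats group testing.

## III. Proof of Theorem 1

We use post-processing and basic adaptive composition [3], and two published facts about a family $F\subseteq2^V$ of VC dimension at most $v$.

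- **(F1)** For fixed $T\subseteq V$ and independent uniform signs $\xi_j$, we have $\mathbb E\max_{f\in F}|\sum_{j\in T\cap f}\xi_j|=O(\sqrt{v|T|})$ [19, Section 8.3].
- **(F2)** For $u\ge1$, a subfamily whose pairwise symmetric differences exceed $n/u$ has at most $e(v+1)(2eu)^v$ members [5].

For $a\ge1$ and $\delta\le1$,
$$r(\tfrac\varepsilon a,\tfrac\delta a)\le a\,r(\varepsilon,\delta),\qquad r(\varepsilon,\tfrac\delta a)\le a\,r(\varepsilon,\delta),\qquad r(\varepsilon,\delta e^{-\varepsilon})\le2r(\varepsilon,\delta).\tag{1}$$
These follow, respectively, from $a(e^{\varepsilon/a}-1)\le e^\varepsilon-1$, from $\ln(1+au)\le a\ln(1+u)$, and from $\ln(1+e^\varepsilon u)\le\varepsilon+\ln(1+u)$.

### A. Upper bound on $\beta$

Call an algorithm *$(\varepsilon,\delta)$-flip-private* if its outputs are $(\varepsilon,\delta)$-close whenever the inputs differ in one individual. Given $\varepsilon\ge0$ and $0<\delta\le1$, set
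$$r=r(\varepsilon,\delta),\qquad\lambda=\varepsilon r,\qquad q=\frac1{128r},\qquad\sigma=\frac1{16\sqrt{1+\lambda}}.$$
Then $\varepsilon\le\lambda$. Moreover,
$$1/r\le\delta e^\lambda.\tag{2}$$
This is an equality for $\varepsilon=0$. Otherwise $\varepsilon/\lambda\le(e^\varepsilon-1)/\lambda=\delta(e^\lambda-1)/\lambda\le\delta e^\lambda$.

We first show how to round a vector privately without paying for its zero coordinates. Let $\Phi$ be the standard normal distribution function, and define
$$\varphi(t)=\big(4\min\{t,\tfrac14\}\big)^2\ \Phi\Big(\frac{\max\{t,\frac14\}-\frac12}{\sigma}\Big).$$
For a finite set $P$ and $g\in[0,1]^P$, let $Y(g)\subseteq P$ contain each $j$ independently with probability $\varphi(g_j)$.

**Lemma 1.**

*(i) If $\|g-g'\|_2\le q$, then $Y(g)$ and $Y(g')$ are $(\varepsilon,\delta)$-close.*

*(ii) For every $y\subseteq P$, we have $\mathbb E|Y(g)\triangle y|\le16\|g-y\|_2^2+|y|/1000$.*

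**Proof.** (i) Put $a_j=\min\{g_j,\frac14\}$ and $b_j=\max\{g_j,\frac14\}$, and define $a',b'$ from $g'$ in the same way. Both $\|a-a'\|_2$ and $\|b-b'\|_2$ are at most $q$. Let $Y(a,b)$ have independent inclusion probabilities $(4a_j)^2\Phi((b_j-\frac12)/\sigma)$. We change $a$ first and then $b$.

If $a_j\ne a'_j$, then $b_j\le\frac14+q\le\frac38$. Hence
$$\Phi\big((b_j-\tfrac12)/\sigma\big)\le\Phi(-2\sqrt{1+\lambda})\le\tau:=\tfrac12e^{-2(1+\lambda)}.$$
Write $H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. This quantity is subadditive over products, and total variation distance is at most $H$. For Bernoulli parameters $p,p'\le\frac12$ we have $H^2\le2(\sqrt p-\sqrt{p'})^2$. By (2), the total variation distance between $Y(a,b)$ and $Y(a',b)$ is therefore at most
$$\sqrt{32\tau}\,q=4qe^{-1-\lambda}\le\delta/2 .$$

Next, $Y(a',b)$ and $Y(a',b')$ are obtained from $\mathcal N(b,\sigma^2I)$ and $\mathcal N(b',\sigma^2I)$ by the same post-processing: threshold at $\frac12$, then keep $j$ with probability $(4a'_j)^2$. We show that these Gaussians are $(\varepsilon,\delta/2)$-close. Their normalized distance satisfies
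$$\eta=\frac{\|b-b'\|_2}{\sigma}\le\frac{\sqrt{1+\lambda}}{8r}\le\frac{\delta e^\lambda\sqrt{1+\lambda}}8 .$$
If $\lambda\le1$ or $\eta=0$, their total variation distance is at most $\eta\le\delta/2$.

Otherwise $\eta\le\varepsilon/(4\sqrt\lambda)$, and so $\eta^2\le\varepsilon$. The log-likelihood ratio has the law of $\Lambda=\eta^2/2+\eta Z$, with $Z$ standard normal. The additive term needed for closeness is
$$\mathbb E(1-e^{\varepsilon-\Lambda})_+\le\mathbb E(\Lambda-\varepsilon)_+\le\eta\,\mathbb E\Big(Z-\frac{\varepsilon}{2\eta}\Big)_+\le\eta e^{-\varepsilon^2/(8\eta^2)}\le\eta e^{-2\lambda}\le\frac\delta2 .$$
The two steps give $\Pr[Y(g)\in O]\le e^\varepsilon\Pr[Y(g')\in O]+\delta$. The reverse inequality follows by symmetry.

(ii) If $j\notin y$, the error probability at $j$ is $\varphi(g_j)\le16g_j^2$. If $j\in y$ and $g_j<\frac34$, it is at most $1\le16(1-g_j)^2$. If $j\in y$ and $g_j\ge\frac34$, it is at most $\Phi(-4)<1/1000$. ∎

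The next lemma is the main step.

**Lemma 2.** *For every nonempty $F\subseteq2^V$ of VC dimension at most $v$, there is an $(\varepsilon,\delta)$-flip-private algorithm $\mathcal B:2^V\to F$ such that, for all $z$,*
$$\mathbb E|\mathcal B(z)\triangle z|\le|z|/8+65\,\mathrm{opt}_F(z)+O(vr).$$

**Proof.** Let $P$ and $S$ be independent random sets, each containing every individual independently with probability $q$. A subscript $P$ denotes restriction to $P$. Let $h=h(P,S,z)$ minimize
$$J(h)=\|h_P\|_2^2-2\sum_{j\in S\cap z}h_j$$
over the convex hull of $F$. The algorithm has three steps:

1. Draw $P$ and compute $g=\mathbb E_S[h_P]$.
2. Draw $Y=Y(g)$.
3. Output $f\in F$ minimizing $q|f|-2|Y\cap f|$, breaking ties by a fixed order.

*Privacy.* Fix $P$. First-order optimality gives $J(h')-J(h)\ge\|h'_P-h_P\|_2^2$ for every $h'$ in the hull. In particular, $h_P$ is unique.

Let $z'=z\triangle\{i\}$, with objective $J'$ and minimizer $h'$. If $i\notin S$, then $h'_P=h_P$. If $i\in S$, adding the two optimality inequalities gives
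$$2\|h'_P-h_P\|_2^2\le(J-J')(h')-(J-J')(h)\le2|h'_i-h_i|\le2 .$$
Averaging over $S$ gives $\|g-g'\|_2\le q$. Lemma 1(i) applies, and step 3 is post-processing.

*Accuracy.* Let
$$w(S)=\max_{f\in F}\big|\,|S\cap z\cap f|-q|z\cap f|\,\big|,\qquad\bar w=\mathbb E\,w(S).$$
Symmetrization, (F1) with $T=S\cap z$, and Jensen's inequality give $\bar w=O(\sqrt{vq|z|})$. Only individuals in $z$ enter this estimate.

Throughout the hull, $J(h)+|z\cap P|$ differs from $\|h_P-z_P\|_2^2$ by at most $2w(S)+2w(P)$. Let $f^*\in F$ be closest to $z$. Comparing the minimizer with $f^*$ gives
$$\|h_P-z_P\|_2^2\le|(f^*\triangle z)\cap P|+4w(S)+4w(P).$$
By Jensen's inequality, $\mathbb E\|g-z_P\|_2^2\le q\,\mathrm{opt}_F(z)+8\bar w$. Lemma 1(ii) then yields
$$\mathbb E|Y\triangle(z\cap P)|\le16q\,\mathrm{opt}_F(z)+128\bar w+q|z|/1000 .$$

For every $f\in F$, the quantity $q|z|+q|f|-2|Y\cap f|$ differs from $q|f\triangle z|$ by at most $2w(P)+2|Y\triangle(z\cap P)|$. Hence step 3 guarantees
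$$|\mathcal B(z)\triangle z|\le\mathrm{opt}_F(z)+\frac4q\Big(w(P)+|Y\triangle(z\cap P)|\Big).\tag{3}$$
The expectation of the right side is at most $65\,\mathrm{opt}_F(z)+516\bar w/q+|z|/250$. Finally,
$$516\bar w/q=O(\sqrt{vr|z|})\le|z|/10+O(vr).\qquad∎$$

**Lemma 3.** *There are an absolute constant $C_1$ and an $(\varepsilon,\delta)$-flip-private algorithm $\mathcal A_0:2^V\to E$ with $\mathbb E|\mathcal A_0(x)\triangle x|\le75\,\mathrm{opt}_E(x)+C_1vr$ for all $x$.*

**Proof.** Start with $c=\emptyset$, and choose $R\ge1$ with $8^R\ge n$. For $k=R,R-1,\dots,1$, apply Lemma 2 with parameters $(2^{-k}\varepsilon,2^{-k}\delta)$ to
$$z=x\triangle c,\qquad F=\{f\triangle c:f\in E\},$$
and replace $c$ by $c\triangle\mathcal B(z)\in E$. Output the last $c$. Privacy follows by composition.

The family $F$ has the same VC dimension as $E$, and $\mathrm{opt}_F(z)=\mathrm{opt}_E(x)$. By Lemma 2 and (1), the final expected error is at most
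$$8^{-R}n+\sum_{k=1}^R8^{-(k-1)}\big(65\,\mathrm{opt}_E(x)+O(2^kvr)\big)\le75\,\mathrm{opt}_E(x)+O(vr).\qquad∎$$

**Proof of Theorem 1(a).** We remove the inaccurate outputs by a gradual cutoff. Take $\mathcal A_0$ from Lemma 3 with $\varepsilon_0=\varepsilon/8$ and $\delta_0=\delta e^{-\varepsilon}/16$. By (1), $r_0=r(\varepsilon_0,\delta_0)\le32\,r(\varepsilon,\delta)$. Define
$$\ell(x,f)=\frac{|x\triangle f|-150\,\mathrm{opt}_E(x)-2C_1vr_0}{151}.$$
One flip of $x$ changes $\ell$ by at most 1. By Markov's inequality, $\Pr[\ell(x,\mathcal A_0(x))\le0]\ge\frac12$.

Let $\psi(t)$ be $\delta_0G_{\varepsilon_0}(t)$ clipped to $[0,1]$. This function is nondecreasing, vanishes for $t\le0$, and equals 1 for $t\ge r_0$. It also satisfies $\psi(t+1)\le e^{\varepsilon_0}\psi(t)+\delta_0$. For $O\subseteq E$, put
$$m_x(O)=\sum_{f\in O}\Pr[\mathcal A_0(x)=f]\ \psi(r_0-\ell(x,f)),\qquad\Pr[\mathcal A(x)\in O]=\frac{m_x(O)}{m_x(E)}.$$
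Here $m_x(E)\ge\frac12$. Every possible output has $\ell<r_0$, which gives the stated accuracy.

Let $x,x'$ differ by one flip. Applying the inequality for $\psi$ and then the privacy of $\mathcal A_0$ gives
$$m_x(O)\le e^{2\varepsilon_0}m_{x'}(O)+\delta_1,\qquad\delta_1=2e^{\varepsilon_0}\delta_0 .$$
Exchanging $x$ and $x'$ gives $m_{x'}(E)/m_x(E)\le e^{2\varepsilon_0}+2\delta_1$. Thus
$$\Pr[\mathcal A(x)\in O]\le e^{4\varepsilon_0}\Pr[\mathcal A(x')\in O]+8e^{3\varepsilon_0}\delta_0 .$$
Neighbors differ by at most two flips, so their outputs are $(8\varepsilon_0,16e^{7\varepsilon_0}\delta_0)$-close, and hence $(\varepsilon,\delta)$-close. ∎

**Proof of the upper bound in Theorem 1(b).** A constant output has error at most $d$. If $\delta\ge v/n$, part (a) and (1) give the claim.

If $\delta<v/n$, then by (1) it suffices to obtain error $O(v\,r(\varepsilon,v/n))$. Put $u=\varepsilon n/v$. We have $v\,r(\varepsilon,v/n)\ge n\ln(1+u)/u$, read as $n$ when $u=0$. For $u\le2$ this is at least $n/2\ge d$, and a constant output suffices.

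For $u>2$, take a maximal subfamily $E'\subseteq E$ with pairwise symmetric differences exceeding $v/\varepsilon$. Output $f\in E'$ with probability proportional to $\exp(-\varepsilon|f\triangle x|/4)$. This is $(\varepsilon,0)$-private. With probability at least $3/4$, its error is at most $v/\varepsilon+(4/\varepsilon)\ln(4|E'|)$. By (F2), this is $O((v/\varepsilon)\ln(1+u))$. ∎

### B. Lower bound on $\beta$

Definition 1 imposes privacy only between neighboring edges, so the hard hypergraph must contain paths between its distant edges. Put
$$\delta'=\delta+v/n,\qquad r'=r(\varepsilon,\delta'),\qquad k=\lfloor v/2\rfloor,$$
$$b=\max\big\{1,\ \min\{\lfloor r'/16\rfloor,\lfloor d/k\rfloor\}\big\},\qquad M=\lfloor n/(2kb)\rfloor .$$
Then $kb\le d$, $kb=\Omega(\min\{d,vr'\})$ and $M\ge n/(2vb)$.

Form $k$ disjoint groups. Each consists of disjoint ordered lists $B_0,\dots,B_M$ of $b$ individuals. In each group, an edge chooses $a\in\{1,\dots,M\}$ and $0\le j\le b$. It takes the first $j$ members of $B_a$ and the first $b-j$ members of $B_0$. Every edge also contains the same $d-kb$ further individuals. The construction uses $kMb+d\le n$ individuals, and all edges have size $d$.

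A shattered set lies inside an edge, so it meets at most two lists per group. It contains at most one member of each list, and no individual common to all edges. The VC dimension is therefore at most $2k\le v$.

Choose $a_1,\dots,a_k$ independently and uniformly, and let $x$ contain all of $B_{a_i}$ in group $i$. Given $\mathcal A(x)$, let $\hat a_i\in\{1,\dots,M\}$ index a list in group $i$ having the largest intersection with it.

A path of $b$ neighboring edges replaces $B_{a_i}$ by $B_0$, and its endpoint does not depend on $a_i$. Applying privacy along this path and averaging gives
$$\Pr[\hat a_i=a_i]\le\frac{e^{\varepsilon b}}M+\delta G_\varepsilon(b)\le\frac{2v}n\,be^{\varepsilon b}+\delta G_\varepsilon(b).\tag{4}$$
If $b=1$, this is at most $1/4$ by hypothesis. Otherwise $2b\le r'/8$. We have $be^{\varepsilon b}+G_\varepsilon(b)\le G_\varepsilon(2b)$, and $G_\varepsilon$ is convex with $G_\varepsilon(0)=0$. So (4) is at most $2\delta'G_\varepsilon(r')/8=1/4$.

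By Markov's inequality, with probability at least $1/2$, at least $k/2$ of the guesses are wrong. Each wrong guess implies that its group contributes at least $b$ to $|\mathcal A(x)\triangle x|$. On this event, $\operatorname{dist}(\mathcal A(x),x)\ge kb/4$. The allowed failure probability is $1/4$, so $\beta\ge kb/4$. This completes the proof of Theorem 1. ∎

## IV. Proof of Theorem 2

### A. Upper bound on $\beta$

Let $k=\lceil\varepsilon\rceil$. In each of $k$ independent layers, assign every individual independently to one of $32d$ pools, uniformly at random. Let $s(x)$ be the binary vector recording which pools meet $x$. The map $\mathcal M$ outputs the pools and a vector $y$, obtained by flipping each bit of $s(x)$ independently with probability
$$p=\frac1{1+e^{\varepsilon/(2k)}}.$$
Passing to a neighbor changes at most $2k$ bits of $s(x)$, so $\mathcal M$ is $(\varepsilon,0)$-private. The bias $\gamma=1-2p=\tanh(\varepsilon/(4k))$ is at least $\varepsilon/(5k)$, and hence $k\gamma^2\ge\kappa/50$.

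Relabeling does not change $\rho_E$, so it suffices to give a decoder for $E$. Put $\kappa'=\kappa/C$. Let $t_0=2\rho_E(\kappa')$ if this is positive, and $t_0=1/10$ otherwise. Take a maximal $E'\subseteq E$ with pairwise distances exceeding $t_0$. The decoder returns $f\in E'$ minimizing $\|y-s(f)\|_1$.

Fix $x\in E$. List $E'$ as $f_1,f_2,\dots$ in order of increasing distance $t_i=\operatorname{dist}(f_i,x)$. By maximality, $t_1\le t_0$. We claim that
$$\ln i\le4\kappa't_i.\tag{5}$$

To see this, let $A_0=\{f_1,\dots,f_i\}$. Let $A_j\subseteq A_{j-1}$ be maximal with pairwise distances exceeding $2^jt_0$. Assign each member of $A_{j-1}$ to a member of $A_j$ within distance $2^jt_0$. Members with the same image have pairwise distances in $(2^{j-1}t_0,2^{j+1}t_0]$. Therefore
$$\ln\frac{|A_{j-1}|}{|A_j|}\le\ln N(2^{j-1}t_0)\le\kappa'2^{j-1}t_0 .$$
At the first $j\ge0$ with $2^jt_0\ge2t_i$, the set $A_j$ is a singleton. Summing proves (5).

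Now suppose $t_i>8t_0$, so that $i\ge2$. In each layer, expose the pools of $x$, and then those of $f_i\setminus x$ one individual at a time. Each of the latter lands in an occupied pool with conditional probability at most $1/16$. Thus $\|s(f_i)-s(x)\|_1\ge kt_i/2$, except with probability at most $2^{kt_i}16^{-kt_i/2}=2^{-kt_i}$. Also, $\|s(f_1)-s(x)\|_1\le2kt_0\le kt_i/4$.

Given such pools, $\|y-s(f_i)\|_1-\|y-s(f_1)\|_1$ is a sum of at most $3kt_i$ independent $\pm1$ variables. Its mean is at least $\gamma kt_i/4$. By Hoeffding's inequality and (5), the decoder returns $f_i$ with probability at most
$$2^{-kt_i}+e^{-k\gamma^2t_i/96}\le2e^{-\kappa t_i/4800}\le2i^{-5}.$$
Since $\sum_{i\ge2}2i^{-5}<1/4$, the error is at most $8t_0$ with probability at least $3/4$. Distances are integers, so this also proves (a) when $\rho_E(\kappa')=0$. ∎

### B. Lower bound on $\beta$

We show that after a random relabeling, an oblivious algorithm can convey only $O(\kappa t)$ nats about a family of diameter $t$, apart from a small error in total variation. Write $\mathrm{TV}$ for total variation distance and $D(\cdot\|\cdot)$ for relative entropy.

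**Lemma 4.** *Let $U=(U_1,\dots,U_m)$ have independent, finitely supported coordinates. Let $Y$ be a randomized function of $U$, with finite range, whose laws on inputs differing in one coordinate are $(\varepsilon,\delta)$-close. Then the law of $(U,Y)$ is within total variation distance $2m\delta$ of a law $\mu'$ with*
$$D\big(\mu'\,\|\,\mathrm{law}(U)\otimes\mathrm{law}(Y)\big)\le2m\kappa .$$

**Proof.** Generate $Y$ first, and then $U_1,\dots,U_m$ in order. Given $y$ and $u_{<i}$, the density of $U_i$ relative to its marginal is
$$\theta(a)=\frac{\Pr[y\mid u_{<i},U_i=a]}{\Pr[y\mid u_{<i}]}.$$
By independence, the laws in the numerator and denominator are $(\varepsilon,\delta)$-close. So for fixed $u_{<i}$ and $a$, both $(\theta(a)-e^\varepsilon)_+$ and $(e^{-\varepsilon}-\theta(a))_+$ have mean at most $\delta$ under $\Pr[y\mid u_{<i}]$.

Clip $\theta$ to $[e^{-\varepsilon},e^\varepsilon]$, and let $c$ be the resulting change in $L^1(\mathrm{law}(U_i))$. Averaged over $(y,u_{<i})$, it is at most $2\delta$. Restore the mean to 1 by taking a convex combination with the constant $e^\varepsilon$ or $e^{-\varepsilon}$. This costs at most another $c$ in $L^1$. The resulting density $\theta'$ is within total variation distance $c$ of $\theta$. On histories of probability zero, set $\theta'=1$.

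Generate $\mu'$ using $\theta'$ at every step. Coupling the two processes until their first disagreement bounds their distance by $2m\delta$.

Each step contributes $\mathbb E[\theta'\ln\theta']$ to the relative entropy. This is at most $\varepsilon$. It is also at most $\operatorname{Var}\theta'\le(e^\varepsilon-1)(1-e^{-\varepsilon})$, which is at most $2\varepsilon^2$ for $\varepsilon\le1$. The chain rule completes the proof. ∎

Let $\mathcal M$ satisfy Definition 2(ii), and let $\pi$ be a uniform permutation. For a $d$-set $x$, let $\mu_x$ be the law of $(\pi,\mathcal M(\pi x))$.

**Lemma 5.** *Fix a partition $V=V_1\cup\dots\cup V_l$, and let $m=\sum_i\min\{|V_i\cap x|,|V_i\setminus x|\}$. There are laws $\mu'$ and $\nu$ with*
$$\mathrm{TV}(\mu_x,\mu')\le2m\delta,\qquad D(\mu'\|\nu)\le2m\kappa,$$
*where $\nu$ depends on $x$ only through the numbers $|V_i\cap x|$.*

**Proof.** Let $\nu$ be the law of $(\pi,\mathcal M(\pi\tilde x))$, where $\tilde x$ is an independent uniform set with the same intersection sizes as $x$.

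Condition on the sets $\pi V_i$. Then $X=\pi x$ is a union of independent uniform subsets of prescribed sizes. Under $\mu_x$, the output is $\mathcal M(X)$. Under $\nu$, it has the same marginal but is independent of $X$. In both cases $\pi$ is generated from $X$ by the same rule, independently of the output.

By Lemma 4, data processing and averaging over the conditioning, it suffices to write $X$ as a function of $m$ independent variables, each affecting $X$ by at most one swap.

A uniform $j$-subset of $\{1,\dots,n'\}$ is $\tau_1\cdots\tau_j(\{1,\dots,j\})$. Here $\tau_i$ transposes $i$ with an independent uniform $U_i\in\{i,\dots,n'\}$. The set $A=\tau_{i+1}\cdots\tau_j(\{1,\dots,j\})$ contains $i$, and $\tau_iA\supseteq A\setminus\{i\}$ for every value of $U_i$. Changing $U_i$ therefore changes the result by at most one swap. Apply this representation within each part, to the subset or its complement, whichever is smaller. ∎

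If $\operatorname{dist}(x,x')=j$, use the partition into $x\cap x'$, $x\triangle x'$ and the rest. Both sets have $m=j$ and the same $\nu$. Pinsker's inequality gives
$$\mathrm{TV}(\mu_x,\mu_{x'})\le4j\delta+2\sqrt{\kappa j}.\tag{6}$$

**Proof of Theorem 2(b).** Let $t>0$ satisfy $t\ge2\beta$. Let $x_1,\dots,x_N\in E$, with $N\ge2$, have pairwise distances in $(t,4t]$. We must show that $\ln N\le C\kappa t$.

The balls of radius $\beta$ around these edges are disjoint. The decoders thus give one rule that, for each $i$, identifies $i$ from a sample of $\mu_{x_i}$ with probability at least $3/4$.

Put $g=\lceil1/(10^4\kappa)\rceil$. Move each $x_i$ toward $x_1$ by fewer than $g$ swaps, reaching a $d$-set $x'_i$ whose distance from $x_1$ is a multiple of $g$. By (6),
$$\mathrm{TV}(\mu_{x_i},\mu_{x'_i})\le4d\delta+0.02 .$$

Apply Lemma 5 to $x'_i$ with the partition $\{x_1,V\setminus x_1\}$, for which $m\le\min\{8t,2d\}$. This gives laws $\mu'_i$ with $\mathrm{TV}(\mu_{x_i},\mu'_i)\le8d\delta+0.02<0.05$.

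The reference law in Lemma 5 depends only on $\operatorname{dist}(x'_i,x_1)$, so at most $1+4t/g$ reference laws occur. Their uniform mixture $\bar\nu$ satisfies
$$D(\mu'_i\|\bar\nu)\le16\kappa t+\ln(1+4t/g)\le40016\,\kappa t .$$

For uniform $i$, the rule succeeds with probability at least $0.7$ under $\mu'_i$, and at most $1/N$ under $\bar\nu$. Data processing gives
$$40016\,\kappa t\ge D\big(\mathrm{Ber}(0.7)\,\|\,\mathrm{Ber}(1/N)\big)\ge0.1\ln N .$$
The last inequality holds by direct calculation for $N=2$. For $N\ge3$ it follows from the lower bound $0.7\ln N-0.62$. Hence $\ln N\le C\kappa t$.

Finally, suppose $\delta=0$ and $\varepsilon\ge1$. Privacy along a shortest path gives $D(\mathcal M(x_i)\|\mathcal M(x_1))\le4\varepsilon t=4\kappa t$. The same last step then applies without any relabeling. ∎

## V. Group Testing with Differential Privacy

### A. Group testing model

We use the model of [1] with noise added after pooling. A specimen collector forms pools $T_1,\dots,T_L$. It forces each outcome to be negative, forces it to be positive, or leaves it unchanged. These choices may be jointly random, but they are independent of $x$. An unchanged test is positive exactly when its pool meets $x$. The lab sees the pools and the outcomes.

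An *$(\varepsilon_1,\varepsilon,\delta,\beta)$ testing scheme for $E$* satisfies Definition 1, with privacy required of the lab's entire view and accuracy required of its decoded output. Unlike [1], we also allow pools that are drawn at random and announced.

**Theorem 3.** *Let $E$ be a nonempty $d$-uniform hypergraph of VC dimension at most $v$, where $v\ge1$, and let $0<\delta\le1$. The following non-adaptive testing schemes exist.*

*(a) For $\varepsilon>0$, a $(1/4,\varepsilon,0,16\rho_E(\kappa/C))$ scheme with $32d\lceil\varepsilon\rceil$ random pools and independent noise. Only the decoder depends on $E$.*

*(b) A $(1/4,0,\delta,O(v/\delta))$ scheme with $O((1+\delta d)\log(2n))$ random pools and no noise. Only the decoder depends on $E$.*

*(c) For $\varepsilon\ge0$, a $(0,\varepsilon,\delta,O(v\,r(\varepsilon,\delta)))$ scheme with $O(|E|^2e^\varepsilon/\delta)$ fixed pools.*

*The lower bound of Theorem 1(b) applies to all testing schemes. That of Theorem 2(b) applies to those whose view satisfies its hypotheses.*

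**Proof.** The lower bounds transfer because a database that knows $x$ can simulate the lab's view.

(a) Use the scheme of Section IV-A. Each outcome is forced negative with probability $p$ and forced positive with probability $p$.

(b) Take $R$ as in Lemma 3. Draw independent samples $P_1,\dots,P_R$ of $V$ at rates $q_k=\delta2^{-k-1}$, and test only members of their union $P$. Each individual lies in $P$ with probability at most $\delta/2$. The views on two neighbors therefore coincide with probability at least $1-\delta$.

Let $K=\lceil8\delta d\rceil$. By Markov's inequality, $|x\cap P|\le K$ except with probability $1/16$. Form $\lceil e(K+1)\ln(16n)\rceil$ pools, each containing every member of $P$ independently with probability $1/(K+1)$. Declare a member of $P$ healthy exactly when it belongs to a negative pool.

When $|x\cap P|\le K$, each pool clears a given healthy member with probability at least $1/(e(K+1))$. So this procedure recovers $x\cap P$, except with further probability $1/16$.

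Given $x\cap P$, run the iteration of Lemma 3, using only step 3 of $\mathcal B$, with $q=q_k$ and $Y=z\cap P_k$. By (3), round $k$ has conditional expected error at most $|z|/8+O(v/q_k)$. The final expected error is $O(v/\delta)$. Markov's inequality, with failure probability $1/8$, completes this part.

(c) Take $\mathcal A$ from Theorem 1(a) with parameters $(\varepsilon,\delta/2)$. Let $K$ be the least even integer with $K\ge2(1+e^\varepsilon)/\delta$. The collector independently draws:

- a sample $A_f$ of $\mathcal A(f)$ for each $f\in E$;
- for each $c\in E$, a uniform vector $(t_{c,f})_{f\in E}\in\{0,\dots,K-1\}^E$ with even sum.

For each pair $(c,f)$, use a block of $K$ tests on the pool $V\setminus f$. Force $t_{c,f}$ of them negative. Leave one further test unchanged if $A_f=c$. Force the rest positive, and arrange these choices uniformly within the block.

The pool $V\setminus f$ misses $x$ exactly when $f=x$. The number of negative outcomes in block $(c,f)$ is therefore
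$$t_{c,f}+\mathbf 1[f=x,\ A_x=c].$$
Exactly one $c$, namely $A_x$, has an odd total over $f$. The lab outputs this $c$, which gives the stated accuracy.

For privacy, replace addition in the displayed count by addition modulo $K$. This changes the counts with probability at most $1/K$. After the replacement, conditional on $A_x$, the row of $A_x$ is uniform among vectors of odd sum. The other rows are independent and uniform among vectors of even sum. Given the counts, outcomes are uniformly arranged within blocks.

The lab's view is thus within total variation distance $1/K$ of a fixed post-processing of $\mathcal A(x)$. It is private with parameters $\varepsilon$ and $\delta/2+(1+e^\varepsilon)/K\le\delta$. ∎

### B. Implementation at the specimen collector

No scheme above requires the collector to learn a test result. As noted in [1], a mixture of all specimens supplies a forced positive, and a neutral vial supplies a forced negative. For $\varepsilon\le1$, scheme (a) places each specimen in a single pool. Its outcomes can be recorded before any contact information is available. They can later be decoded against any number of hypergraphs with no further loss of privacy.

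## VI. Conclusion and Future Research

Restricting the possible infected sets makes accurate private retrieval possible. For a known hypergraph, each unit of VC dimension costs order $r(\varepsilon,\delta)$ individuals in the worst case over large populations. For oblivious retrieval with $\delta\le1/(300d)$, noisy random pools are optimal on every hypergraph, up to constant factors in the error and in $\varepsilon$.

Two questions remain open. The first is whether the accuracy of Theorem 3(c) can be reached with a number of tests polynomial in $d$ and $\log|E|$. The second is whether combining schemes (a) and (b) is optimal among oblivious solutions, on every hypergraph, when $\delta$ exceeds $1/(300d)$.
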